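\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newenvironment{Proof}[1][Proof]{\par\noindent\textsc{#1.}}{\hfill$\Box$\par\medskip}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Existence of Risk Minimizing Derivatives for Mean-Variance Agents:\\ A Short Proof by Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A principal sells derivatives on her square integrable income to mean-variance agents whose risk aversion is private and lies in a compact subinterval of $(0,\infty)$. Horst and Moreno-Bromberg showed that a risk minimizing catalogue exists if her risk measure is coherent and law invariant and has the Fatou property. We give a short, self-contained proof. A scaling argument shows that the least cost of placing a centered claim with the agents is a fixed multiple of its variance. The principal is left with a strongly convex problem in one random variable, which is solved by the parallelogram law. The proof covers every distribution of types and every convex, cash invariant risk measure on $L^2$ with the Fatou property.
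\end{abstract}

\section{Introduction}

A firm whose income depends on a non-traded factor, such as the weather, can reduce its exposure by writing claims on that income and placing them with investors. If it cannot observe how risk averse each investor is, it has to offer a whole catalogue of claims and let the investors choose. Horst and Moreno-Bromberg \cite{HM} modeled this situation with mean-variance agents and a principal who uses a coherent, law invariant risk measure with the Fatou property. Their main theorem states that an optimal catalogue exists. The purpose of this paper is to prove that theorem more simply.

The model joins the screening theory of Mussa and Rosen \cite{MR} and Rochet and Chon\'e \cite{RC}, which Carlier, Ekeland and Touzi \cite{CET} applied to derivatives, with the theory of optimal risk transfer of Barrieu and El Karoui \cite{BEK}. General existence theorems for screening problems are due to Monteiro and Page \cite{MP}, Carlier \cite{C}, Carlier and Zhang \cite{CZ} and, recently, Hart and Nisan \cite{HN}. They concern a principal whose objective is the integral of her payoffs from the individual trades. They do not apply directly here, because a risk measure acts non-linearly on the sum of all trades.

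The proof in \cite{HM} has four stages.\footnote{Our description of \cite{HM}, and the numbering we quote, follow the arXiv version.} First, $U$-convex duality encodes incentive compatibility by a convex function $v$ and the constraint $\Var[X(\theta)]=-v'(\theta)$. Second, for fixed $v$ this constraint is relaxed to an inequality and the relaxed problem is solved. Third, risk is redistributed among the agents to restore equality. Finally, one minimizes over $v$, passing to the limit in the functions, in their derivatives and, weakly, in the contracts. The argument is written out for uniformly distributed types. The sequel \cite{HM2}, on competing firms, again uses relaxation and redistribution in its Appendix~A. It also exploits the fact, which it attributes to \cite{HM}, that for fixed $v$ the optimal claims are multiples of one random variable. The product form of our solution is therefore already known.

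Our proof uses none of the four stages. It starts from the observation that the constraints are preserved if all standard deviations are multiplied by $t$ and all risk premia by $t^2$. As a result, the least cost of placing a centered aggregate claim $Z$ is exactly $\kappa\Var[Z]$, where $\kappa>0$ depends only on the types and their distribution. The problem thus splits into two independent parts: finding $\kappa$, which involves no random variables, and choosing $Z$, which involves no types and no incentive constraints.

This splitting is our contribution. Each part is then settled by a short known argument, which we give in full. For the first we delete unprofitable items from a menu. This idea appears in \cite{MP} and \cite{C}, and is used to obtain compactness in \cite[Proposition~3.1]{CZ}. The second part is the existence of a proximal point in the sense of Moreau \cite{Mo}. Apart from basic integration theory, the only result we quote is Helly's selection theorem for monotone functions.

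Section~\ref{Setup} describes the model and states the theorem, and Section~\ref{Main} contains the complete proof. Section~\ref{Examples}, on which the proof does not depend, solves the first part explicitly for uniform types and the second for Average Value at Risk.

\section{The Microeconomic Setup}\label{Setup}

We use the model of \cite{HM}. Let $(\Omega,\mathcal F,\Prob)$ be a probability space, and write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega,\mathcal F,\Prob)$. The principal has an income $W\in L^2$. The agents' types lie in $\Theta=[a,1]$, where $0<a<1$. They are distributed according to a finite, non-zero Borel measure $\mu$, which may have atoms and need not have full support. An agent of type $\theta$ values a claim $Y\in L^2$ at
\[
U(\theta,Y)=\E[Y]-\theta\Var[Y].
\]

A \emph{catalogue} $(X,\pi)$ assigns to every type a claim $X(\theta)\in L^2$ and a price $\pi(\theta)\in\re$, in such a way that $X$ is $\sigma(W)\otimes\mathcal B(\Theta)$-measurable and belongs to $L^2(\Prob\otimes\mu)$. We call it \emph{admissible} if it is individually rational and incentive compatible, that is, if
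\begin{equation}\label{adm}
U(\theta,X(\theta))-\pi(\theta)\ \ge\ \max\big\{0,\ U(\theta,X(\theta'))-\pi(\theta')\big\}
\quad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
We shall see that this makes $\pi$ integrable. The principal seeks an admissible catalogue that minimizes
\[
R(X,\pi):=\varrho\Big(W+\int_\Theta\big(\pi(\theta)-X(\theta)\big)\,d\mu(\theta)\Big),
\]
where $\varrho:L^2\to\re\cup\{\infty\}$ is her risk measure. As in \cite[Appendix~A]{HM}, $\varrho$ is \emph{cash invariant} if $\varrho(Y+m)=\varrho(Y)-m$ for all $m\in\re$. It has the \emph{Fatou property} if $\varrho(Y)\le\liminf_n\varrho(Y_n)$ whenever $Y_n\to Y$ in $L^2$.

\begin{thm}\label{main}
If $\varrho$ is convex and cash invariant and has the Fatou property, then $R$ attains its infimum over the admissible catalogues.
\end{thm}

Coherent risk measures are convex and cash invariant by definition, so this contains the main result of \cite{HM}, which is Theorem~2.3 there.

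\section{Proof of the Main Theorem}\label{Main}

An agent cares about only two features of an offer, its standard deviation and its risk premium:
\begin{equation}\label{sp}
s(\theta)=\sqrt{\Var[X(\theta)]},\qquad p(\theta)=\E[X(\theta)]-\pi(\theta).
\end{equation}

\begin{definition}
A \emph{schedule} is a pair of functions $s,p:\Theta\to[0,\infty)$ such that
\begin{equation}\label{sch}
p(\theta)-\theta s(\theta)^2\ \ge\ \max\big\{0,\ p(\theta')-\theta s(\theta')^2\big\}
\quad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
\end{definition}

Condition (\ref{sch}) is just (\ref{adm}) rewritten, and it forces $p\ge0$. So a catalogue is admissible if and only if (\ref{sp}) is a schedule. Schedules can be \emph{scaled}: if $(s,p)$ is one, then so is $(ts,t^2p)$ for every $t\ge0$. Moreover, for $\theta<\theta'$ the conditions for these two types give
\[
\theta\,\big(s(\theta)^2-s(\theta')^2\big)\ \le\ p(\theta)-p(\theta')\ \le\ \theta'\big(s(\theta)^2-s(\theta')^2\big).
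\]
Hence $s$ and $p$ are non-increasing. In particular they are bounded and Borel measurable.

\subsection{Minimizing the cost of placing a given risk}

\begin{lemma}\label{cost}
There is a constant $\kappa>0$ such that every schedule satisfies
\begin{equation}\label{ineq}
\int_\Theta p\,d\mu\ \ge\ \kappa\Big(\int_\Theta s\,d\mu\Big)^2,
\end{equation}
and some schedule $(s_*,p_*)$ satisfies $\int_\Theta s_*\,d\mu=1$ and $\int_\Theta p_*\,d\mu=\kappa$.
\end{lemma}

\begin{Proof}
Write $S=\int s\,d\mu$ and $P=\int p\,d\mu$, and let $\Gamma$ be the supremum of $2S-P$ over all schedules.\footnote{This auxiliary problem is of the same form as the one-dimensional profit maximization example of \cite{CET}; see also \cite[Section~4.4]{EM}.} The constant schedule $(1,1)$ shows that $\Gamma>0$. We first show that $\Gamma$ is attained.

Consider the compact set
\[
K=\{(x,y)\in\re^2\mid ax^2\le y\le 2x\}\subset[0,\infty)^2.
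\]
Given a schedule, let $C\subset K$ be the closure of the set formed by $(0,0)$ and those points $(s(\theta),p(\theta))$ that lie in $K$. Assign to each type $\theta$ a maximizer of $y-\theta x^2$ over $C$. If the old point $(s(\theta),p(\theta))$ lies in $K$, it is such a maximizer by (\ref{sch}), and we keep it. Since all types optimize over one set containing $(0,0)$, the result is a schedule. An old point outside $K$ satisfies $y\ge ax^2$ by (\ref{sch}), so it has $2x-y<0$, while its replacement has $2x-y\ge0$. Thus $2S-P$ has not decreased.

There is therefore a maximizing sequence of schedules with values in $K$. Helly's theorem \cite[Chapter~VIII]{N} states that a uniformly bounded sequence of non-increasing functions on a compact interval has a subsequence that converges at every point. Apply it to both components. The limit satisfies (\ref{sch}), and by bounded convergence it attains $\Gamma$. In particular $\Gamma<\infty$.

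Put $\kappa=1/\Gamma$. Scaling any schedule with $S>0$ by $t=\Gamma/S$ gives $2\Gamma-\Gamma^2P/S^2\le\Gamma$, which is (\ref{ineq}). For $S=0$ the inequality is trivial. For the maximizer, (\ref{ineq}) yields
\[
\Gamma=2S-P\le 2S-\kappa S^2=\Gamma-\kappa(S-\Gamma)^2,
\]
so $S=P=\Gamma$. Scaling the maximizer by $t=\kappa$ gives $(s_*,p_*)$.
\end{Proof}

\subsection{Minimizing the overall risk}

Let $H$ be the closed subspace of $L^2$ consisting of the $\sigma(W)$-measurable random variables with mean zero, and define
\[
J(Z):=\varrho(W-Z)+\kappa\|Z\|^2,\qquad Z\in H.
\]

\begin{lemma}\label{prox}
Under the assumptions of Theorem~\ref{main}, $J$ has a minimizer $Z_*\in H$.
\end{lemma}

\begin{Proof}
If $J\equiv\infty$, take $Z_*=0$. Otherwise choose $Z_0\in H$ with $c:=\varrho(W-Z_0)<\infty$. By the Fatou property there is $r>0$ such that $\varrho(W-Z)\ge c-1$ whenever $\|Z-Z_0\|\le r$. Convexity along rays from $Z_0$ then gives $\varrho(W-Z)\ge c-1-\|Z-Z_0\|/r$ for all $Z$. As $\kappa>0$, it follows that $m:=\inf_H J$ is finite.

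Let $J(Z_n)\to m$. By the convexity of $\varrho$ and the parallelogram law,
\[
m\le J\Big(\frac{Z_n+Z_k}{2}\Big)\le\frac{J(Z_n)+J(Z_k)}{2}-\frac{\kappa}{4}\,\|Z_n-Z_k\|^2 .
\]
So $(Z_n)$ is a Cauchy sequence. By the Fatou property its limit $Z_*$ satisfies $J(Z_*)\le m$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{main}]
Let $(X,\pi)$ be admissible, with schedule $(s,p)$ given by (\ref{sp}). Since $X\in L^2(\Prob\otimes\mu)$ and $\mu$ is finite, Fubini's theorem shows that $\pi=\E[X]-p$ is integrable and that
\[
Z:=\int_\Theta\big(X(\theta)-\E[X(\theta)]\big)\,d\mu(\theta)
\]
belongs to $H$. The triangle inequality for integrals gives $\|Z\|\le\int s\,d\mu$. By cash invariance and (\ref{ineq}),
\[
R(X,\pi)=\varrho(W-Z)+\int_\Theta p\,d\mu\ \ge\ J(Z)\ \ge\ J(Z_*).
\]

Now take a $\sigma(W)$-measurable version of $Z_*$ and set
\begin{equation}\label{opt}
X_*(\theta):=s_*(\theta)\,Z_*,\qquad \pi_*(\theta):=-\|Z_*\|^2\,p_*(\theta).
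\end{equation}
This is a catalogue because $s_*$ is bounded and Borel measurable. It is admissible because its pair (\ref{sp}) is $(s_*,p_*)$ scaled by $t=\|Z_*\|$. Since $\int s_*\,d\mu=1$ and $\int p_*\,d\mu=\kappa$, its risk is
\[
R(X_*,\pi_*)=\varrho\big(W-Z_*-\kappa\|Z_*\|^2\big)=J(Z_*).
\]
Hence it is optimal.
\end{Proof}

\section{Examples}\label{Examples}

In the optimal catalogue (\ref{opt}) the shares $s_*$ do not depend on $W$ or $\varrho$, and the claim $Z_*$ depends on the agents only through $\kappa$. We compute each in a standard case.

\subsection{Uniformly distributed types}

Let $d\mu=d\theta$, the case for which the proof in \cite{HM} is written. Here Lemma~\ref{cost} follows directly from the usual computation of information rents \cite{MR}. For a schedule put $v(\theta)=p(\theta)-\theta s(\theta)^2\ge0$. By (\ref{sch}),
\[
v(\theta)-v(\theta')\ge(\theta'-\theta)\,s(\theta')^2 .
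\]
Summing over finer and finer partitions of $[\theta,1]$ gives $v(\theta)\ge\int_\theta^1s(u)^2\,du$. Fubini's theorem and the Cauchy--Schwarz inequality now yield
\[
\int_a^1p\,d\theta\ \ge\ \int_a^1(2\theta-a)\,s(\theta)^2\,d\theta\ \ge\ \kappa\Big(\int_a^1s\,d\theta\Big)^2,
\qquad
\frac1\kappa=\int_a^1\frac{d\theta}{2\theta-a}=\frac12\log\frac{2-a}{a}.
\]
Both inequalities are equalities for
\[
s_*(\theta)=\frac{\kappa}{2\theta-a},\qquad p_*(\theta)=\theta s_*(\theta)^2+\int_\theta^1s_*(u)^2\,du,
\]
and $\int_a^1 s_*\,d\theta=1$. This pair is a schedule: type $\theta$ has non-negative utility, and by reporting $\theta'$ he loses $\int_\theta^{\theta'}\big(s_*(u)^2-s_*(\theta')^2\big)\,du\ge0$. For uniform types the theorem thus needs no compactness argument at all. The profile $1/(2\theta-a)$ appears in \cite[Section~4.1]{HM}, for a principal who is restricted to multiples of a prescribed claim.

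\subsection{Average Value at Risk}

Let $\mu$ be arbitrary, let $0<\lambda<1$, and let
\[
\varrho(Y)=\sup\big\{-\E[DY]\ \big|\ 0\le D\le1/\lambda,\ \E[D]=1\big\}.
\]
By the intermediate value theorem there is $k\in\re$ for which $D_*:=\min\{2\kappa(k-W)^+,1/\lambda\}$ has mean one. We claim that $Z_*=(1-D_*)/(2\kappa)$ minimizes $J$.

The variable $Y=W+D_*/(2\kappa)-k$ differs from $W-Z_*$ by a constant. We have $D_*=1/\lambda$ on $\{Y<0\}$ and $D_*=0$ on $\{Y>0\}$, so $D_*$ attains the supremum that defines $\varrho(W-Z_*)$. For every $Z\in H$ it follows that
\[
J(Z)-J(Z_*)\ \ge\ \E[D_*(Z-Z_*)]+\kappa\|Z\|^2-\kappa\|Z_*\|^2=\kappa\|Z-Z_*\|^2,
\]
which proves the claim. Up to cash payments, the principal buys one put spread on her income, with strikes $k$ and $k-1/(2\kappa\lambda)$, and type $\theta$ writes $s_*(\theta)$ units of it. Option payoffs of this kind are familiar from risk sharing under full information \cite{JST}.

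\section{Conclusions}

For a principal with a convex, cash invariant risk measure that has the Fatou property, a population of mean-variance agents with hidden types in $[a,1]$ is equivalent to a single mean-variance agent with known risk aversion $\kappa$. This is a counterpart under adverse selection of Wilson's aggregation of a syndicate into one decision maker \cite{W}. It reduces the design problem to a two-party risk transfer as in \cite{BEK}. The reduction relies on the agents caring only about the mean and variance of the claim they buy. We make no claim about other preferences, or about agents whose own endowments are correlated with $W$.

\end{document}
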